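# Multi-User Linearly-Separable Distributed Computing: Converses for Non-Linear Schemes Beyond the Cell-Sampling Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multi-user linearly-separable computing, $N$ servers evaluate $L$ subfunctions for $K$ users, whose demands form a matrix $\mathbf F$ over $\mathrm{GF}(q)$. We prove converses that hold for arbitrary encoders and decoders. We assume zero error, a fixed field, and that each file and each transmission is one field symbol. The converses concern $\lambda$-balanced demands, which generate codes of bias at most $\lambda$ and can be constructed explicitly.

With $N\le K+r$ servers, $\lambda\le 1/64$ and $\log_q(N/\lambda)\le r\le N/q^{16}$, the normalized computation cost of every such demand is $\Omega(\min\{1,\log(N/r)\log(1/\lambda)/r\})$. For sufficiently many subfunctions, some balanced demand attains this order with a linear scheme. The same bound holds for the fraction of symbols that an adaptive decoder must read from an arbitrary encoding, with $r$ redundant symbols, of any code of relative distance at least $(1-1/q)(1-\lambda)$. For explicit codes, this exceeds the cell-sampling tradeoff for succinct data structures, and for Valiant's common-bits model, by a factor of order $\log(N/r)$.

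We then give an explicit $K\times K$ demand for which, with any number of servers, the product of the servers per subfunction and the symbols per user is $\Omega(\log^4K)$. Depth-two circuits with arbitrary gates therefore need $\Omega(K\log^2K)$ wires for this linear map, improving on $\Omega(K(\log K/\log\log K)^2)$. A comparable extra logarithm was recently obtained for linear factorizations, as a matrix rigidity bound. Our contribution is to remove linearity.

**Index Terms:** Distributed computing, linearly separable functions, non-linear converse, small-bias codes, succinct data structures, depth-two circuits.

## I. Introduction

Khalesi and Elia [1] showed that linear schemes for multi-user linearly-separable computing correspond to sparse factorizations $\mathbf F=\mathbf{DE}$, and related these to covering codes. They placed the optimal normalized computation cost between $H_q^{-1}(\log_q(L)/N)$ and $H_q^{-1}(K/N)$. Further converses for related models appear in [2]. This leaves a basic question: for a concrete demand, how much computation and communication is necessary if the servers and users may process their data in any way?

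*a) Preliminary description of setting:* Each of $K$ users wants a linear combination of $L$ files, and each file is the output of a costly subfunction. Each server evaluates some subfunctions and sends one symbol to some users. In our setting, that symbol is an arbitrary function of the server's files, and each user decodes with an arbitrary function. The usual argument of counting sparse factorizations is then unavailable, because a single server's function may take more bits to describe than $\mathbf F$ does.

*b) Brief summary of earlier converses:* Linear schemes with few spare servers are closely related to matrix rigidity. For three decades, the best explicit rank-$r$ rigidity bound for $n\times n$ matrices was $\Omega((n^2/r)\log(n/r))$ [3], [4]. Alman [5] recently proved constant-fraction rigidity at superlogarithmic rank. The preprint [6] gains a full logarithmic factor over [3], [4] at ranks $n^\alpha$, $\alpha<1/2$, over every fixed finite field.

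Such bounds do not automatically apply to non-linear schemes. Whether non-linearity can help in computing a linear map is the linearization problem of Jukna and Schnitger [7]. Two benchmarks are relevant to us.

- Suppose $n$ bits are stored with $r$ redundant bits, and each of $M$ queries is answered with $t$ probes. Gál and Miltersen [8] proved $tr=\Omega(n)$ for good codes. Cell sampling [9] and related arguments [10], [11] reach the order $tr=\Omega(n\log M)$. The same order is the benchmark in Valiant's common-bits model [12], where the redundant bits are read for free.
- For depth-two circuits with arbitrary gates computing a linear map over a fixed field, the best wire bound known to us is $\Omega(n(\log n/\log\log n)^2)$, due to Gál, Hansen, Koucký, Pudlák and Viola [13]. We know of no better bound even for a non-explicit map.

*c) Brief summary of the approach:* We use two logarithmic savings together. A sparse random perturbation of weight about $r/\log(N/r)$ already carries more than $r$ symbols of entropy. A small-bias code makes a bias as small as a power of $\lambda$ detectable.

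In the linear case these ingredients are known. Small-bias sets were used for rigidity by Alon and Cohen [14], sparse perturbations of balanced codes appear in [15], and [6] uses moments of character sums. We claim no novelty for the linear case of our converses.

Two further steps remove linearity. On the server side, we resample the files while preserving all demanded values. On the user side, we write the event that a decoder misses the perturbation as an average of tests, almost all of which ignore a quarter of the perturbation. The second step is similar in spirit to the peak-to-average lemma of Larsen, Weinstein and Yu [16].

*d) Highlights of contributions:* Put
$$\Psi\triangleq\frac{\ln(N/r)\,\log_q(1/\lambda)}{r}.$$
The following results assume zero error and single-symbol files and transmissions. The parameter range for $\Psi$ is that of the abstract.

- Theorem 1 shows that every scheme for a $\lambda$-balanced demand with $N\le K+r$ servers has computation cost $\Omega(\min\{1,\Psi\})$.
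- Theorem 2 shows that adaptive decoders must read an $\Omega(\min\{1,\Psi\})$ fraction of any encoding, with redundancy $r$, of a code of relative distance at least $(1-1/q)(1-\lambda)$.
- Theorem 3 bounds the product of the computation and communication costs of an explicit demand, for any number of servers. It yields the $\Omega(K\log^2K)$ wire bound.
- Theorem 4 shows that all three bounds have the best possible order for the classes of demands to which they apply.

### A. Paper Organization

Section II gives the model, and Section III defines balanced demands. Section IV treats systems with few spare servers. Section V treats adaptive decoding and systems with any number of servers. Section VI gives the matching constructions, and Section VII concludes. The main proofs are in the appendices.

**Notations:** We write $\mathbb F=\mathrm{GF}(q)$, $\mathbb F^*=\mathbb F\setminus\{0\}$ and $[n]=\{1,\dots,n\}$. The Hamming weight is $\omega(\cdot)$, the unit vectors are $\mathbf e_i$, and $H_q$ is the $q$-ary entropy function. We fix a nontrivial additive character $\chi$ of $\mathbb F$. The *correlation* of $\mathbf y,\mathbf y'\in\mathbb F^m$ is
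$$\beta(\mathbf y,\mathbf y')\triangleq1-\frac q{q-1}\,\frac{\omega(\mathbf y-\mathbf y')}{m}=\mathbb E_{i\in[m],\,a\in\mathbb F^*}\,\chi\big(a(y_i-y_i')\big).\tag{1}$$
Random variables are uniform and independent unless stated otherwise.

## II. System Model

### A. Phases

In the demand phase, user $k\in[K]$ requests the $k$th entry of $\mathbf{Fw}$. Here $\mathbf F\in\mathbb F^{K\times L}$, and $\mathbf w=[W_1,\dots,W_L]^\intercal\in\mathbb F^L$ lists the outputs of the subfunctions.

In the assignment phase, a master who knows $\mathbf F$ assigns subfunction $\ell$ to a set $\mathcal W_\ell\subseteq[N]$ of servers.

In the transmission phase, server $n$ sends a symbol $z_n(\mathbf w)\in\mathbb F$ to a set $\mathcal T_n\subseteq[K]$ of users. The function $z_n$ is arbitrary, except that it depends only on the files $W_\ell$ with $n\in\mathcal W_\ell$. Each user must recover its demand from the symbols it receives, for every $\mathbf w\in\mathbb F^L$. We call this a *scheme for* $\mathbf F$, and write $\mathbf z=(z_1,\dots,z_N)$. The one-shot schemes of [1] are the case where all these maps are linear.

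### B. Computation and Communication Costs

As in [1], the normalized computation cost and the average number of symbols received per user are
$$\gamma\triangleq\frac1N\max_{\ell}|\mathcal W_\ell|,\qquad \Delta\triangleq\frac1K\sum_{n}|\mathcal T_n|.$$
We also use the *sensitivity*
$$\gamma_s\triangleq\Pr_{\mathbf w,\,n,\,\ell,\,\alpha\in\mathbb F^*}\big[z_n(\mathbf w)\ne z_n(\mathbf w+\alpha\mathbf e_\ell)\big]\le\gamma.$$
Suppose that servers choose their next subfunction based on earlier outputs. Then $\gamma_s$ is still at most the expected fraction of server–subfunction pairs that are evaluated. A converse for $\gamma_s$ therefore covers such adaptive servers too.

## III. Problem Formulation: Balanced Demands

**Definition 1.** For $0<\lambda<1$, a matrix $\mathbf G$ over $\mathbb F$ is *$\lambda$-balanced* if $|\beta(\mathbf u^\intercal\mathbf G,\mathbf 0)|\le\lambda$ for every nonzero $\mathbf u$.

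A balanced matrix has full row rank.

**Definition 2.** A triple $(N,r,\lambda)$, with $N$ and $r$ integers, is *admissible* if
$$0<\lambda\le1/64\qquad\text{and}\qquad\log_q(N/\lambda)\le r\le N/q^{16}.$$

### A. Simple Example

The following construction is due to Alon, Goldreich, Håstad and Peralta [17].

**Lemma 1.** Let $Q$ be a power of $q$, let $s\ge0$ and $1\le B<Q$, and let $\mathrm{Tr}:\mathrm{GF}(Q)\to\mathbb F$ be the trace. The $B\times Q^2$ matrix with entries
$$\mathbf G\big(i,(\xi,\eta)\big)=\mathrm{Tr}(\eta\,\xi^{s+i}),\qquad i\in[B],\quad(\xi,\eta)\in\mathrm{GF}(Q)^2,$$
is $(B/Q)$-balanced.

*Proof.* For $\mathbf u\ne\mathbf 0$, the entries of $\mathbf u^\intercal\mathbf G$ are $\mathrm{Tr}(\eta P(\xi))$, where $P(\xi)=\xi^{s+1}\sum_iu_i\xi^{i-1}$ has at most $B$ distinct roots. If $P(\xi)\neq0$, the entry is uniform as $\eta$ varies. Hence $\beta(\mathbf u^\intercal\mathbf G,\mathbf 0)$ equals the fraction of $\xi$ that are roots. ∎

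For example, take $K=B$ a power of $q$ and $Q=K^2$. This gives an explicit demand with $L=K^4$ and $\lambda=1/K$. With $N=K+\lceil\sqrt K\rceil$ servers, the sphere-covering converse of [1] requires only a constant number of servers per subfunction. Theorem 1 requires $\Omega(\sqrt K\log^2K)$.

## IV. Computation Cost with Few Spare Servers

A demand of rank $K$ needs at least $K$ servers. The next theorem bounds what $r$ further servers can achieve.

**Theorem 1.** Let $(N,r,\lambda)$ be admissible, let $\mathbf F\in\mathbb F^{K\times L}$ be $\lambda$-balanced, and let $N\le K+r$. Every scheme for $\mathbf F$ with $N$ servers satisfies
$$\gamma\ \ge\ \gamma_s\ \ge\ \Big(1-\frac1q\Big)\big(1-e^{-\Psi/90}\big)\ \ge\ \frac{\min\{1,\Psi\}}{182}.$$

*Proof.* See Appendix B. ∎

The idea is to change a few random files, and then resample all files subject to keeping the new demanded values. If $\gamma_s$ is small, the first step leaves the transmissions correlated with the original ones. The second step reproduces the same transmissions with probability about $q^{-r}$. A high moment of the correlation detects this rare event, whereas balance forces that moment to be small.

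The proof uses only that $\mathbf z$ determines $\mathbf{Fw}$. It therefore holds whatever the communication cost. It also covers the $T$-shot model of [1], with $NT$ in place of $N$.

**Corollary 1.** Let $r\ge1$ be an integer with $N\le K+r$, and let $\mathbf F$ be $\lambda$-balanced with $\lambda\le(2qr/N)^r$. Every scheme for $\mathbf F$ with $N$ servers satisfies
$$\gamma\ge\Big(1-\frac1q\Big)\Big(1-2q\sqrt{r/N}\Big).$$

*Proof.* See Appendix B. ∎

**Remark 1.** Fix a small $\rho=1-K/N$ and let $N\to\infty$. Lemma 1 meets the hypothesis of Corollary 1 with $\log_q(L)/N\le2\rho\log_q(1/\rho)+o(1)$. The covering-code scheme of [1] achieves $H_q^{-1}(1-\rho)+o(1)$. For this explicit demand, the optimal cost over all schemes is thus $1-1/q-\Theta_q(\sqrt\rho)$. By contrast, the converse of [1] tends to zero with $\rho$.

## V. Computation and Communication Costs with Any Number of Servers

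### A. Establishing a Relationship to Succinct Data Structures

Suppose that we give the transmissions of a few heavily loaded servers to all users for free. Each user then needs only these common symbols and the files held by its other servers. This is an instance of the following problem.

A datum $x$ from a finite set $\mathcal X$ is stored as $\mathbf z(x)\in\mathbb F^N$, together with a common part $\mathbf c(x)\in\mathbb F^C$. Both maps are arbitrary, and $C=0$ is allowed. The *redundancy* is $N+C-\log_q|\mathcal X|$.

For each query $b\in[M]$, a deterministic algorithm sees $\mathbf c(x)$, adaptively reads symbols of $\mathbf z(x)$, and outputs $f_b(x)\in\mathbb F$. We write $\mathbf f(x)=(f_1(x),\dots,f_M(x))$. Let $\bar t$ be the number of symbols read, averaged over $x$ and $b$.

**Theorem 2.** Let $(N,r,\lambda)$ be admissible, and let the redundancy be at most $r$. Suppose that
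$$\omega\big(\mathbf f(x)-\mathbf f(x')\big)\ge\Big(1-\frac1q\Big)(1-\lambda)M\qquad\text{for all }x\ne x'.$$
Then
$$\bar t\ \ge\ \frac N{306}\,\min\{1,\Psi\}.$$

*Proof.* See Appendix C. ∎

Neither the code $\mathbf f$ nor the encoding needs to be linear. To see why the theorem holds, corrupt a few stored symbols. A query that reads none of them still returns the right answer. The indicator of this event is an average of tests, almost all of which ignore a quarter of the corruptions. The ignored corruptions carry more entropy than the redundancy, so they leave $x$ uncertain. The distance of the code then makes $f_b(x)$ unpredictable to those tests.

**Corollary 2.** Fix $q$ and $\epsilon>0$, and let $B$ be a large power of $q$. Let $\mathbf G$ be the $B\times B^4$ matrix of Lemma 1 with $Q=B^2$. For $\log^2B\le r\le B^{1-\epsilon}$, answering queries to the entries of $\mathbf x^\intercal\mathbf G$, for $\mathbf x\in\mathbb F^B$, requires
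$$\bar t=\Omega\big(B\log^2B/r\big)$$
probes. This holds for any encoding of $\mathbf x$ into $B+r$ symbols. It also holds when $\mathbf x$ is stored verbatim and $r$ arbitrary symbols are read for free.

*Proof.* Apply Theorem 2 with $\lambda=1/B$, taking $(N,C)=(B+r,0)$ and $(N,C)=(B,r)$ respectively. ∎

### B. Jointly Considering Computation and Communication Costs

Let $K=L=q^{4m}$. Call a $K\times K$ demand *blockwise balanced* if its columns can be split into blocks of size $K^{1/4}$, each of which has a $K^{-1/4}$-balanced transpose. By Lemma 1, the explicit demand
$$\mathbf F\big((\xi,\eta),\ell\big)=\mathrm{Tr}(\eta\,\xi^\ell),\qquad(\xi,\eta)\in\mathrm{GF}(q^{2m})^2,\quad\ell\in[K],\tag{2}$$
is blockwise balanced, with blocks of consecutive columns.

Let $L_n$ be the number of subfunctions assigned to server $n$, and let $K_n=|\mathcal T_n|$.

**Theorem 3.** Fix $q$, and let $K=q^{4m}$ be sufficiently large. Every scheme for a blockwise balanced demand, with any number $N$ of servers, satisfies
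$$\sum_{n=1}^N\sqrt{K_nL_n}\ \ge\ c_q\,K\ln^2K,\qquad c_q\triangleq\frac1{3400\sqrt{\ln q}}.$$
Consequently,
$$(\gamma N)\,\Delta\ \ge\ c_q^2\ln^4K.$$
Moreover, every depth-two circuit with arbitrary $\mathbb F$-valued gates that computes $\mathbf w\mapsto\mathbf{Fw}$ has at least $c_qK\ln^2K$ wires. In particular, these bounds hold for the demand (2).

*Proof.* See Appendix D. ∎

The proof applies Theorem 2 for every $r$ in a polynomial range, with the $r$ most heavily loaded servers as the common part. It then sums over $r$, following Pudlák [18].

## VI. Achievability

**Theorem 4.**

(a) Let $(N,r,\lambda)$ be admissible, let $K=N-r$, and let $L\ge16K\ln(q)/\lambda^2$. There is a $\lambda$-balanced $\mathbf F\in\mathbb F^{K\times L}$ that has a linear scheme with $N$ servers and $\gamma\le5\Psi$. The code generated by $\mathbf F$ can also be stored with redundancy $r$ so that each query reads at most $5N\Psi$ symbols.

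(b) For fixed $q$ and sufficiently large $K=q^{4m}$, some blockwise balanced demand has a linear scheme with $\sum_n(K_n+L_n)=O(K\log^2K)$.

*Proof.* See Appendix E. ∎

### A. Discussing the Results

In the range of Theorem 4(a), the smallest computation cost of a $\lambda$-balanced demand is $\Theta(\min\{1,\Psi\})$, with absolute constants. Allowing non-linear processing changes this minimum by at most a constant factor. Likewise, the smallest total cost $\sum_n(K_n+L_n)$ of a blockwise balanced demand is $\Theta(K\log^2K)$.

Theorem 4 is an existence statement. It does not say that the demands of Lemma 1 attain these costs. It does show that any converse of larger order must use a property of $\mathbf F$ other than balance.

## VII. Conclusions

We have given converses for multi-user linearly-separable computing that require no linearity from the servers or the users. They exceed the cell-sampling tradeoff for succinct storage by a factor of order $\log(N/r)$. They exceed the depth-two wire bound of [13] by a factor of order $(\log\log K)^2$.

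Several questions remain open. The gain $\log(N/r)$ is constant when $r$ is proportional to $N$, so we obtain no superlogarithmic bound for data structures of linear size. We do not treat schemes that code across many symbols of each file. Finally, our results show that non-linear schemes obey the same converses as linear ones, but they do not settle the linearization problem of [7] for an individual demand.

## Appendix A: A Lemma on Sparse Perturbations

**Lemma 2.** Let $p\ge2$ be even. Let $\mathbf v$ be the sum of $p$ independent vectors $\alpha\mathbf e_n$, with $\alpha\in\mathbb F^*$ and $n\in[N]$ uniform. Let $\mathbf Y$ be uniform in $\mathbb F^N$.

(i) For all $\mathbf y,\mathbf y'\in\mathbb F^N$, we have $\beta(\mathbf y,\mathbf y')^p=\mathbb E\,\chi(\langle\mathbf v,\mathbf y-\mathbf y'\rangle)$.

(ii) We have $\max_{\mathbf y}\Pr[\mathbf v=\mathbf y]\le\mathbb E\,\beta(\mathbf Y,\mathbf 0)^p\le(p/N)^{p/2}$.

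(iii) Let $(N,r,\lambda)$ be admissible, and let $p$ be the least even integer that is at least $16r/\log_q(N/r)$. Then
$$16\le p\le\frac{18r}{\log_q(N/r)},\qquad (p/N)^{p/2}\le q^{-4r}.$$

*Proof.* Part (i) is the $p$th power of (1).

By (i) and Fourier inversion,
$$\Pr[\mathbf v=\mathbf y]=\mathbb E\big[\chi(-\langle\mathbf y,\mathbf Y\rangle)\,\beta(\mathbf Y,\mathbf 0)^p\big].$$
Since $p$ is even, this gives the first inequality in (ii). Next, $\beta(\mathbf Y,\mathbf 0)$ is an average of $N$ independent mean-zero variables in $[-1,1]$. Replacing each of them by a uniform sign can only increase the mean of a convex function. The $p$th moment of an average of $N$ signs is at most $(p-1)!!\,N^{-p/2}\le(p/N)^{p/2}$.

For (iii), put $y=\log_q(N/r)$. Admissibility gives $16\le y\le r$. Hence $16\le p\le16r/y+2\le18r/y\le2r$. It follows that $p/N\le2r/N\le(r/N)^{1/2}$, and so $(p/N)^{p/2}\le q^{-yp/4}\le q^{-4r}$. ∎

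## Appendix B: Proof of Theorem 1 and Corollary 1

Put $\theta=1-q\gamma_s/(q-1)$. Assume only that $\mathbf F$ is $\lambda$-balanced and that $N\le K+r$. We first prove that, for even $p\ge2$ and for $j$ either equal to $1$ or a positive even integer,
$$|\theta|^{jp}\le q^r\lambda^j+q^{2r}(p/N)^{p/2}.\tag{3}$$

Let $\mathbf w$ be uniform. Obtain $\mathbf w'$ by adding to $\mathbf w$ a sum of $j$ independent vectors $\alpha\mathbf e_\ell$, with $\alpha\in\mathbb F^*$ and $\ell\in[L]$. Given $(\mathbf w,\mathbf w')$, draw $\mathbf w''$ uniformly subject to $\mathbf{Fw}''=\mathbf{Fw}'$. Let $\mathbf z,\mathbf z',\mathbf z''$ be the corresponding transmissions, and put
$$\Phi\triangleq\mathbb E\,\beta(\mathbf z,\mathbf z'')^p.$$
The vector $\mathbf s=\mathbf{Fw}$ is uniform in $\mathbb F^K$ and is determined by $\mathbf z$. Hence $P(\boldsymbol\zeta)\triangleq\Pr[\mathbf z=\boldsymbol\zeta]\le q^{-K}$ for every $\boldsymbol\zeta$.

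*Step 1: the perturbation preserves correlation.* Define the operator $\mathsf M$ by $(\mathsf M\varphi)(\mathbf w)=\mathbb E_{\alpha,\ell}\,\varphi(\mathbf w+\alpha\mathbf e_\ell)$. It is self-adjoint. The functions $\varphi_{n,a}(\mathbf w)=\chi(az_n(\mathbf w))$ have unit norm. By (1) and the spectral theorem,
$$\mathbb E\,\beta(\mathbf z,\mathbf z')=\mathbb E_{n,a}\langle\varphi_{n,a},\mathsf M^j\varphi_{n,a}\rangle=\int\tau^j\,d\nu(\tau),$$
where $\nu$ is a probability measure on the real line that does not depend on $j$. The case $j=1$ shows that $\nu$ has mean $\theta$. For even $j$ we apply Jensen's inequality. In both cases,
$$\mathbb E\,|\beta(\mathbf z,\mathbf z')|\ge|\theta|^j.$$

*Step 2: lower bound on $\Phi$.* Given $(\mathbf w,\mathbf w')$, the event $\mathbf z''=\mathbf z'$ has probability $\pi\triangleq q^KP(\mathbf z')$. Since $p$ is even, $\Phi\ge\mathbb E[\pi\,\beta(\mathbf z,\mathbf z')^p]$. Since $\mathbf z'$ has law $P$,
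$$\mathbb E[1/\pi]=q^{-K}\,|\{\boldsymbol\zeta:P(\boldsymbol\zeta)>0\}|\le q^{N-K}\le q^r.$$
The Cauchy–Schwarz inequality, Jensen's inequality and Step 1 now give
$$q^r\Phi\ge\big(\mathbb E\,|\beta(\mathbf z,\mathbf z')|^{p/2}\big)^2\ge|\theta|^{jp}.\tag{4}$$

*Step 3: upper bound on $\Phi$.* Take $\mathbf v$ as in Lemma 2. Define
$$h_{\mathbf v}(\mathbf s)=\mathbb E\big[\chi(\langle\mathbf v,\mathbf z\rangle)\mid\mathbf{Fw}=\mathbf s\big]=\sum_{\mathbf u\in\mathbb F^K}\hat h_{\mathbf v}(\mathbf u)\,\chi(\langle\mathbf u,\mathbf s\rangle).$$
The increment $\mathbf g=\mathbf F(\mathbf w'-\mathbf w)$ is independent of $\mathbf w$. Given $(\mathbf s,\mathbf g)$, the vectors $\mathbf w$ and $\mathbf w''$ are independent and uniform on the preimages of $\mathbf s$ and $\mathbf s+\mathbf g$ respectively. By (1), we also have $\mathbb E\,\chi(-\langle\mathbf u,\mathbf g\rangle)=\beta(\mathbf u^\intercal\mathbf F,\mathbf 0)^j$. Hence
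$$\Phi=\mathbb E\big[h_{\mathbf v}(\mathbf s)\,\overline{h_{\mathbf v}(\mathbf s+\mathbf g)}\big]=\mathbb E_{\mathbf v}\sum_{\mathbf u}|\hat h_{\mathbf v}(\mathbf u)|^2\,\beta(\mathbf u^\intercal\mathbf F,\mathbf 0)^j.$$
By balance and Parseval's identity, the terms with $\mathbf u\ne\mathbf 0$ contribute at most $\lambda^j$.

The term $\mathbf u=\mathbf 0$ equals $\mathbb E\,\beta(\mathbf z,\tilde{\mathbf z})^p$, where $\tilde{\mathbf z}$ is an independent copy of $\mathbf z$. The law of $\tilde{\mathbf z}$ is at most $q^r$ times the uniform law on $\mathbb F^N$. Lemma 2(ii) therefore bounds this term by $q^r(p/N)^{p/2}$. Combining these two estimates with (4) proves (3).

*Step 4: choice of parameters.* For Theorem 1, take $p$ from Lemma 2(iii). Let $j$ be the least even integer that is at least $3r/\log_q(1/\lambda)$. Since $r\ge\log_q(1/\lambda)$, we have $j\le5r/\log_q(1/\lambda)$. Then (3) gives $|\theta|^{jp}\le2q^{-2r}\le q^{-r}$, and so
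$$\theta\le\exp\Big(-\frac{r\ln q}{jp}\Big)\le e^{-\Psi/90}.$$
This is the claimed bound on $\gamma_s$. The last inequality of the theorem follows from $1-e^{-y}\ge y/(1+y)$.

For Corollary 1, take $j=1$ and $p=2r$. Then (3) gives $|\theta|^{2r}\le2(2q^2r/N)^r$, and hence $\theta\le2q\sqrt{r/N}$. ∎

## Appendix C: Proof of Theorem 2

Extend each query algorithm arbitrarily to a decision tree defined on all of $\mathbb F^N\times\mathbb F^C$. On memory $(\mathbf m,\mathbf c)$, let $g_b(\mathbf m,\mathbf c)$ be its output, and let $\mathcal S_b(\mathbf m,\mathbf c)\subseteq[N]$ be the set of positions that it reads.

Take $p$ from Lemma 2(iii). Draw independently $x\in\mathcal X$, $b\in[M]$, $a\in\mathbb F^*$, and $4p$ pairs $(n_i,\alpha_i)\in[N]\times\mathbb F^*$. Put
$$\mathbf c=\mathbf c(x),\qquad\mathbf m=\mathbf z(x)+\sum_{i=1}^{4p}\alpha_i\mathbf e_{n_i}.$$
Let $\mathcal N$ be the event that no $n_i$ belongs to $\mathcal S_b(\mathbf m,\mathbf c)$, and define
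$$\Gamma\triangleq\mathbb E\Big[\mathbb 1_{\mathcal N}\;\chi\big(a(f_b(x)-g_b(\mathbf m,\mathbf c))\big)\Big].$$

*Step 1: lower bound on $\Gamma$.* Consider the runs of query $b$ on $\mathbf m$ and on $\mathbf z(x)$. If either run avoids all the $n_i$, the two runs coincide. Thus $\mathcal N$ is also the event that no $n_i$ belongs to $\mathcal S_b(\mathbf z(x),\mathbf c)$, and on this event $g_b(\mathbf m,\mathbf c)=f_b(x)$. The set $\mathcal S_b(\mathbf z(x),\mathbf c)$ is independent of the $n_i$. By Jensen's inequality,
$$\Gamma=\mathbb E\Big(1-\frac{|\mathcal S_b(\mathbf z(x),\mathbf c)|}N\Big)^{4p}\ge\Big(1-\frac{\bar t}N\Big)^{4p}.\tag{5}$$

*Step 2: expansion of the indicator.* Let $\sigma_i=-1$ if $n_i\in\mathcal S_b(\mathbf m,\mathbf c)$, and let $\sigma_i=1$ otherwise. Then
$$\mathbb 1_{\mathcal N}=\prod_{i=1}^{4p}\frac{1+\sigma_i}2=2^{-4p}\sum_{\mathcal I\subseteq[4p]}\ \prod_{i\in\mathcal I}\sigma_i.$$
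Hence $\Gamma$ is the average, over all subsets $\mathcal I$, of
$$\Gamma_{\mathcal I}\triangleq\mathbb E\Big[\chi(af_b(x))\cdot\chi(-ag_b(\mathbf m,\mathbf c))\prod_{i\in\mathcal I}\sigma_i\Big].$$
We always have $|\Gamma_{\mathcal I}|\le1$. By Hoeffding's inequality, the subsets with $|\mathcal I|>3p$ form a fraction at most $e^{-p/2}$ of all subsets.

*Step 3: the remaining terms.* Fix $\mathcal I$ with $|\mathcal I|\le3p$, and define the observation
$$O=\big(\mathbf m,\mathbf c,(n_i,\alpha_i)_{i\in\mathcal I}\big).$$
The factor $\chi(-ag_b(\mathbf m,\mathbf c))\prod_{i\in\mathcal I}\sigma_i$ has modulus one and is a function of $(a,b,O)$. Moreover, $(a,b)$ is independent of $(x,O)$. Let $\tilde x$ be a conditionally independent copy of $x$ given $O$. The Cauchy–Schwarz inequality and (1) give
$$|\Gamma_{\mathcal I}|^2\le\mathbb E_{a,b,O}\Big|\mathbb E_x\big[\chi(af_b(x))\mid O\big]\Big|^2=\mathbb E\,\beta\big(\mathbf f(x),\mathbf f(\tilde x)\big)\le\lambda+\Pr[x=\tilde x].$$
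The last step uses the distance hypothesis, which says that $\beta(\mathbf f(x),\mathbf f(x'))\le\lambda$ whenever $x\neq x'$.

The probability $\Pr[x=\tilde x]$ is at most the probability of correctly guessing $x$ from $O$ with the best rule. Condition on the pairs indexed by $\mathcal I$, which are independent of $x$ and of the other pairs. Then $O$ is equivalent to $(\mathbf z(x)+\mathbf v',\mathbf c(x))$, where $\mathbf v'$ is the sum of the other perturbations, of which there are at least $p$.

Adding independent terms cannot increase the largest point probability. By Lemma 2, we thus have $\Pr[\mathbf v'=\mathbf y]\le q^{-4r}$ for all $\mathbf y$. Summing over the $q^{N+C}$ possible observations $(\mathbf m',\mathbf c')$ gives
$$\Pr[x=\tilde x]\le\sum_{\mathbf m',\mathbf c'}\ \max_{x\in\mathcal X}\frac{\Pr[\mathbf v'=\mathbf m'-\mathbf z(x)]}{|\mathcal X|}\le\frac{q^{N+C}}{|\mathcal X|}\,q^{-4r}\le q^{-3r}\le\lambda.$$
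Hence $|\Gamma_{\mathcal I}|\le\sqrt{2\lambda}$.

*Step 4: conclusion.* Combine (5) with Steps 2 and 3. Since $p\ge16$ and $\lambda\le1/64$,
$$\Big(1-\frac{\bar t}N\Big)^{4p}\le e^{-p/2}+\sqrt{2\lambda}\le\tfrac12e^{-p/4}+\tfrac12\lambda^{1/4}\le\max\{e^{-p/4},\lambda^{1/4}\}.$$
Thus $\bar t/N\ge1-e^{-y}$, where $y=\frac1{16}\min\{1,\ln(1/\lambda)/p\}$. For $y\le1/16$, we have $1-e^{-y}\ge16y/17$. Lemma 2(iii) gives $\ln(1/\lambda)/p\ge\Psi/18$. Therefore $\bar t/N\ge\min\{1,\Psi\}/306$. ∎

## Appendix D: Proof of Theorem 3

Put $\mu_n=\sqrt{K_nL_n}$. Order the servers so that $\mu_1\ge\mu_2\ge\cdots$, and set $\mu_n=0$ for $n>N$. Let $B=K^{1/4}$ and $\lambda=K^{-1/4}$.

*Step 1: a single scale.* Fix an integer $r\in[K^{1/16},K^{1/8}]$. For user $k$, let $\mathcal S_k$ be the set of files held by the servers $n>r$ that transmit to $k$. Then
$$\sum_k|\mathcal S_k|\le\sum_{n>r}K_nL_n=\sum_{n>r}\mu_n^2.$$

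Fix a block $\mathcal B$ of $B$ columns, and set all files outside $\mathcal B$ to zero. Regard the files in $\mathcal B$ as a datum stored verbatim. Regard the transmissions of servers $1,\dots,r$ as the common part, so that the redundancy is at most $r$. User $k$ can find its demand from the common part by reading the files in $\mathcal S_k\cap\mathcal B$.

The block is balanced, so the distance hypothesis of Theorem 2 holds with $M=K$. For large $K$, the triple $(B,r,\lambda)$ is admissible. Its value of $\Psi$ is at least $\ln^2K/(32r\ln q)$, and this lower bound is at most $1$. Theorem 2 gives
$$\sum_k|\mathcal S_k\cap\mathcal B|\ge\frac{KB}{306}\cdot\frac{\ln^2K}{32\,r\ln q}.$$
Summing over the $K/B$ blocks, we obtain
$$\sum_{n>r}\mu_n^2\ge\frac{A^2}r,\qquad A\triangleq\frac{K\ln K}{100\sqrt{\ln q}}.\tag{6}$$

*Step 2: summing over scales.* The sequence $(\mu_n)$ is the sum over $s$ of $(\mu_s-\mu_{s+1})$ times the indicator of $[s]$. By the triangle inequality,
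$$\Big(\sum_{n>r}\mu_n^2\Big)^{1/2}\le\sum_{s>r}(\mu_s-\mu_{s+1})\sqrt s.$$
Multiply by $r^{-1/2}$ and sum over $r\ge1$. Since $\sum_{r<s}r^{-1/2}\le2\sqrt s$,
$$\sum_{r\ge1}\Big(\frac1r\sum_{n>r}\mu_n^2\Big)^{1/2}\le2\sum_ss(\mu_s-\mu_{s+1})=2\sum_n\mu_n.$$
By (6), the left side is at least $A\sum_r1/r$, with $r$ ranging over the integers in $[K^{1/16},K^{1/8}]$. For large $K$, this is at least $A\ln(K)/17$. Hence $\sum_n\mu_n\ge c_qK\ln^2K$.

*Step 3: consequences.* We have $\sum_nK_n=K\Delta$ and $\sum_nL_n\le\gamma NK$. The Cauchy–Schwarz inequality then gives $(\gamma N)\Delta\ge c_q^2\ln^4K$.

A depth-two circuit is a scheme whose servers are its middle gates, once each direct input–output wire is replaced by a relay server. This replacement at most doubles the number of wires. The circuit therefore has at least $\frac12\sum_n(K_n+L_n)\ge\sum_n\mu_n$ wires. ∎

## Appendix E: Proof of Theorem 4

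In this appendix, a *random term* is a vector $\alpha\mathbf e_i$, with $i$ uniform over a stated index set and $\alpha$ uniform in all of $\mathbb F$. Suppose that a fraction $\phi$ of the entries of $\mathbf y$ in that index set is nonzero. If $\mathbf v$ is a sum of $t$ independent random terms, then for every $a\in\mathbb F^*$,
$$\mathbb E\,\chi(a\langle\mathbf y,\mathbf v\rangle)=(1-\phi)^t.\tag{7}$$

*Part (a).* Put $y=\log_q(N/r)\ge16$ and $d=r/(2y)$. The number of vectors in $\mathbb F^N$ of weight at most $d$ is at most
$$(eqN/d)^d=(2eqy\,q^y)^d\le q^{2yd}=q^r.$$
A random subspace of dimension $N-r$ contains a given nonzero vector with probability less than $q^{-r}$. Hence some $\mathbf D\in\mathbb F^{K\times N}$ of rank $K$ generates a code with minimum distance greater than $d$.

Let $t=\lceil(N/d)\ln(2/\lambda)\rceil$, so that $t\le1+4N\Psi\le5N\Psi$. Draw each column of $\mathbf E\in\mathbb F^{N\times L}$ independently as a sum of $t$ random terms, and put $\mathbf F=\mathbf{DE}$.

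For $\mathbf u\ne\mathbf 0$, the quantity $\beta(\mathbf u^\intercal\mathbf F,\mathbf 0)$ is an average of $L$ independent variables in $[-1,1]$. By (7), its mean lies in $[0,\lambda/2]$. By Hoeffding's inequality, it exceeds $\lambda$ in absolute value with probability at most $2e^{-L\lambda^2/8}\le2q^{-2K}$. A union bound over $\mathbf u$ shows that some such $\mathbf F$ is $\lambda$-balanced.

Every column of $\mathbf E$ has weight at most $t$, so $\gamma\le5\Psi$. If we store $\mathbf x^\intercal\mathbf D$, then each entry of $\mathbf x^\intercal\mathbf F$ can be computed from at most $t$ stored symbols.

*Part (b).* We use one group of servers for each dyadic range of weights, in the manner of the constructions in [13]. Let $B=K^{1/4}$. For each power of two $s\le B$, create $M_s=\lceil200s\ln K\rceil$ independent rows of a matrix $\mathbf E_0$ with $B$ columns. Each row is a sum of $\lceil B/s\rceil$ random terms.

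Let $\mathbf x\in\mathbb F^B$ have weight in $[s,2s)$. Each row in group $s$ has a nonzero inner product with $\mathbf x$ with probability at least $(1-1/e)/2>0.3$. By Hoeffding's inequality, fewer than $M_s/5$ of these products are nonzero with probability at most $e^{-M_s/50}\le K^{-4s}$. There are at most $(qB)^{2s}\le K^{2s}$ such vectors $\mathbf x$. We can therefore fix $\mathbf E_0$ so that, for every $\mathbf x\ne\mathbf 0$, at least one fifth of the entries of $\mathbf E_0\mathbf x$ in some group are nonzero.

Draw the $K$ rows of $\mathbf D$ independently. Each row is the sum, over all groups, of $\lceil5\ln K\rceil$ random terms indexed within that group. By (7), for $\mathbf x\ne\mathbf 0$, the mean of $\beta(\mathbf D\mathbf E_0\mathbf x,\mathbf 0)$ lies in $[0,1/K]$. By Hoeffding's inequality, this correlation exceeds $K^{-1/4}$ in absolute value with probability at most $2e^{-\sqrt K/8}$. A union bound over the $q^B$ vectors $\mathbf x$ shows that, for large $K$, some $(\mathbf D\mathbf E_0)^\intercal$ is $K^{-1/4}$-balanced.

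Let $\mathbf E=[\mathbf E_0,\dots,\mathbf E_0]$ consist of $K/B$ copies of $\mathbf E_0$. Then $\mathbf F=\mathbf{DE}$ is blockwise balanced. There are $O(\log K)$ groups, and each contributes $O(K\log K)$ nonzero entries to each of $\mathbf D$ and $\mathbf E$. ∎
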